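# How Accurate Must Factored Messages Be? Relative Entropy and the Approximate E-Step

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximate E-step of Boyen and Koller combines factored forward and backward messages. Its guarantee needs both to be accurate in projective distance, a worst-case measure. We ask how far this can be weakened to expected relative entropy, for data drawn from the model used in inference. We construct a rapidly mixing, densely connected network on $O(n)$ bits in which every message has error $2^{-\Omega(n)}$, yet one EM step on a long sequence moves a parameter from its true value $1/2$ to nearly $3/4$. We then combine the same messages within a single time slice. For any stationary process with a positive stationary distribution, message error $\eta$ now gives sufficient statistics with expected total variation error $O(\sqrt\eta+\sqrt s\,\eta)$. Here $s$ is the number of entries in a factored message if the stationary distribution is uniform, and a weighted count otherwise. The factor $\sqrt s$ is optimal among rules that estimate a belief from the adjacent messages, the dynamics and the current evidence.

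## 1 Introduction

A learner that sees only part of a dynamic system must infer the hidden state from both earlier and later observations. The forward-backward algorithm summarizes each of these in a message and multiplies the two. In a *dynamic Bayesian network (DBN)* the messages are too large to store, so they are approximated. The learner then needs to know how accurate the two factors must be for their product to be trusted.

Boyen and Koller [2] approximate the forward message by a product of marginals, and bound its expected relative entropy error. In [3] they treat the backward message in the same way, and use the pair inside EM. They remark that relative entropy bounds on the messages do not yield a bound on the combined belief, and they turn to projective distance instead. This is a much stronger requirement, since it asks for small relative error on every state, however improbable.

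Here, we determine what relative entropy can deliver when the data come from the model used for inference. We first show that the obstacle is severe for the algorithm of [3]. Its own messages can be exponentially accurate, in a process that forgets its hidden state within three slices, while EM is driven away from the true parameter and stays away.

We then show that the obstacle depends on where the messages are multiplied. The algorithm of [3] places a transition matrix between them. If they meet within one slice, their product is again factored, and an isoperimetric inequality limits the damage. For $n$ uniformly distributed bits, message error $o(1/\sqrt n)$ then suffices. A second example shows that error $1/\sqrt n$ does not suffice, for this rule or for any other local rule.

## 2 Preliminaries

The state $X^{(t)}$ lies in a finite set $\Omega_1\times\dots\times\Omega_d$, with one coordinate for each *cluster* of variables. The process has transition matrix $\mathcal T$, runs for $t=1,\dots,L$, and starts from a stationary distribution $\pi>0$. The observation at time $t$ is finite-valued and depends only on $X^{(t)}$. Its likelihood vector is $\mathcal O^{(t)}$. We write $\times$ for the entrywise product of vectors, and $D_{\rm TV}$ for total variation distance (half the $\ell_1$ distance).

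The exact messages start from $\alpha^{(1)}\propto\pi\times\mathcal O^{(1)}$ and $\beta^{(L)}=1$, and satisfy
$$\alpha^{(t)}\propto(\alpha^{(t-1)}\mathcal T)\times\mathcal O^{(t)},\qquad \beta^{(t)}\propto\mathcal T(\mathcal O^{(t+1)}\times\beta^{(t+1)}).$$
The *single-slice belief* and the *joint belief* are the distributions
$$\phi^{(t)}\propto\alpha^{(t)}\times\beta^{(t)},\qquad \psi^{(t)}(x,x')\propto\alpha^{(t-1)}(x)\,\mathcal T(x,x')\,\mathcal O^{(t)}(x')\,\beta^{(t)}(x').$$
The *expected sufficient statistics (ESS)* $S$ are the average of the $\psi^{(t)}$.

The algorithm of [3] *projects* each message after each step: it normalizes the vector and replaces it by the product of its cluster marginals. We write $\tilde\alpha,\tilde\beta$ for the resulting messages. Substituting them above gives $\tilde\phi$, $\tilde\psi$ and $\tilde S$. We scale backward messages so that $\pi\times\beta$ and $\pi\times\tilde\beta$ are distributions, as in two-filter smoothing [4].

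**Definition 1** The messages are *$\eta$-accurate* if, for every $t$, with data drawn from the model,
$$E\,D_{\rm KL}[\alpha^{(t)}\|\tilde\alpha^{(t)}]\le\eta\quad\text{and}\quad E\,D_{\rm KL}[\pi\times\beta^{(t)}\|\pi\times\tilde\beta^{(t)}]\le\eta .$$

This is the kind of guarantee given in [2]. Let $\gamma=\min_{x,y}\sum_z\min(\mathcal T(x,z),\mathcal T(y,z))$ be the *mixing rate*. If each projection adds at most $\varepsilon$ to the expected forward error, that error stays below $\varepsilon/\gamma$. The same argument applies to $\pi\times\beta$, with the mixing rate of the time-reversed chain. We take $\eta$ as given, and study the step that combines the messages.

**Definition 2** The *weighted message size* is $s=\max_z\sum_{i=1}^d 1/\pi(z_i\mid z_{-i})$, where $z_{-i}$ denotes the clusters other than $i$.

If $\pi$ is uniform, then $s=\sum_i|\Omega_i|$, the number of entries in a factored message. If the clusters are independent given the previous state, and each takes each of its values with probability at least $p$, then $s\le d/p$. In all cases $s\ge d$.

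Both of our examples are *clocked processes*. The state consists of a *register* and a *clock* in $\{1,2,3\}$. The clock is its own cluster, and every observation reveals it. From phases 1 and 2 it advances with probability $1/2$, and otherwise it returns to phase 1. From phase 3 it always returns to phase 1. The register behaves as follows.

- In phase 1, it is redrawn uniformly, and a reading $A$ is emitted.
- In phase 2, it moves by a doubly stochastic matrix.
- In phase 3, it is unchanged, and a reading $B$ is emitted.

Thus $\pi$ is the product of $(4/7,2/7,1/7)$ and a uniform distribution, and $\gamma\ge1/2$. The sequence splits into independent *episodes* of at most three slices. An episode is *complete* if it contains all three phases. In the long run, $1/7$ of the slices are the middle of a complete episode.

Every message is a clock factor times a register factor, and projection preserves the clock factor. We therefore track only register factors. Since $\pi$ is uniform on the register, the backward error in our examples is also the relative entropy between $\beta$ and $\tilde\beta$ normalized to sum to one.

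## 3 Failure of the joint belief

We look for a set $Z$ of states on which each approximate message puts exponentially little mass, but far more than the prior does. A transition that respects $Z$ will then multiply the two excesses.

Let $n$ be a multiple of 4, and let $\nu$ be the distribution on $\mathbb F_2^n$ whose bits are independently 1 with probability $1/16$. Let $Z$ be a linear subspace of codimension $n/4$, and put $\zeta=2^{-n/4}$. We reweight $\nu$ so that every coset of $Z$ has mass $\zeta$:
$$\nu^*(u)=\zeta\,\nu(u)/\nu(u+Z).$$
Let $\tilde\nu$ be the product of the bit marginals of $\nu^*$. The first lemma uses the standard leftover hash argument [9].

**Lemma 1** *There is $c>0$ such that, for all large $n$, one can choose $Z$ with no coordinate identically zero on it, and with*
$$D_{\rm KL}[\nu^*\|\tilde\nu]\le2^{-cn},\qquad \tilde\nu(Z)^2/\zeta\ge2^{n/20}.$$

*Proof.* Let $H$ be a uniformly random binary matrix with $n/4$ rows and $n$ columns. Let $\nu'$ be the unnormalized restriction of $\nu$ to words of weight at least $n/20$, with total mass $|\nu'|$. Hoeffding's inequality gives $1-|\nu'|\le e^{-n/3200}$. Also
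$$\max\nu'\le(1/16)^{n/20}(15/16)^{19n/20}\le2^{-0.28n}.$$

Let $p$ and $p'$ be the images of $\nu$ and $\nu'$ under $H$. Two distinct words have the same image with probability $\zeta$, so
$$E\sum_y(p'(y)-|\nu'|\zeta)^2\le\sum_u\nu'(u)^2\le2^{-0.28n}.$$
By Cauchy–Schwarz, $\Delta=\sum_y|p(y)-\zeta|$ has expectation at most $2e^{-n/3200}+2^{-0.015n}$. Except with probability $(n+1)2^{-3n/4}$, the matrix $H$ has full rank and no unit vector in its row space. By Markov's inequality, some such $H$ has $\Delta\le2E\Delta$. Let $Z$ be its kernel.

Every $p(y)/\zeta$ is at least $16^{-n}$, and by convexity $-\ln r\le3n(1-r)$ on $[16^{-n},1]$. Hence
$$D_{\rm KL}[\nu^*\|\nu]=\sum_y\zeta\ln(\zeta/p(y))\le3n\Delta\le2^{-cn}$$
for a suitable $c$. Since $\nu$ is a product, the left side equals $D_{\rm KL}[\nu^*\|\tilde\nu]+D_{\rm KL}[\tilde\nu\|\nu]$. This proves the first bound. It also shows that all bits of $\tilde\nu$ have mean $1/16+o(1)$, uniformly. Thus $\tilde\nu(Z)\ge\tilde\nu(0)\ge2^{-n/10}$ for large $n$, which gives the second. ∎

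We now define the process. The register is a word $U\in\mathbb F_2^n$ together with a coin $W$, and each bit is a cluster.

Given $U=u$, each of the readings $A$ and $B$ equals $a\in Z$ with probability $\nu(u+a)/\nu(u+Z)$. (This sensor is a likelihood encoder in the sense of [12].) As a function of $u$, this probability is proportional to $\nu^*_a(u):=\nu^*(u+a)$. We define $\tilde\nu_a$ in the same way.

In phase 2, $W$ is redrawn, and equals 1 with probability $\theta$. The true value is $\theta=1/2$. If $W=0$, then $U$ is redrawn uniformly. If $W=1$, then $U$ is redrawn uniformly from $Z$ or from its complement, whichever contained it. We also observe a bit $R$, which equals $W$ with probability $3/4$. We write $P_\theta(w\mid R)$ for the posterior of $W$ given $R$ alone.

**Lemma 2** *For any $\theta$, each approximate message is exact, except that a factor $\nu^*_a$ may be replaced by $\tilde\nu_a$.*

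*Proof.* We use two facts. First, $\nu^*_a(Z)=\zeta$, which is also the uniform measure of $Z$. Second, a distribution that is constant on $Z$ and constant on its complement has fair bit marginals, so it projects to the uniform distribution.

In phase 1, the forward factors for $U$ are $\nu^*_A$ and $\tilde\nu_A$. In phase 2, the first fact shows that the exact message is $P_\theta(\cdot\mid R)$ times the uniform distribution on $U$. The second fact shows that the projected message is the same. In phase 3, the factors for $U$ are therefore $\nu^*_B$ and $\tilde\nu_B$. These conclusions also hold for an episode cut off by the start of the sequence.

Just before a phase 3, the backward factors are $\nu^*_B$ and $\tilde\nu_B$. One step earlier, the exact factor is constant by the first fact, and the projected factor is constant by the second. All other backward factors are constant. ∎

**Theorem 3** *There is $c>0$ such that, for all large multiples $n$ of 4, this process has $\gamma\ge1/2$, $s=2n+9$, and the following properties.*

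*(a) The messages are $2^{-cn}$-accurate.*

*(b) Almost surely, $\liminf_{L\to\infty}D_{\rm TV}[S,\tilde S]\ge1/15$.*

*(c) Suppose that only $\theta$ is learned, with the other parameters held at their true values, and let $L\to\infty$. Then $1/2$ uniquely maximizes the log-likelihood per slice, and exact EM started there stays there. Approximate EM started there has all subsequent iterates at least $3/4-2^{-cn}$.*

*Proof.* Part (a) follows from Lemmas 1 and 2.

Consider the middle slice of a complete episode, and put $M=\tilde\nu(Z)$. Since $A,B\in Z$, both $\tilde\nu_A$ and $\tilde\nu_B$ give $Z$ mass $M$. Summing the joint belief over the old and new values of $U$ gives the odds
$$\tilde\psi(W=1):\tilde\psi(W=0)\;=\;P_\theta(1\mid R)\left[\frac{M^2}{\zeta}+\frac{(1-M)^2}{1-\zeta}\right]:P_\theta(0\mid R).$$
If $\theta\ge1/2$, then $P_\theta(1\mid R)\ge1/4$, so $\tilde\psi(W=1)\ge1-3\cdot2^{-n/20}$. For the exact belief, $M$ is replaced by $\zeta$ and the bracket equals 1. In an episode that ends at phase 2, both beliefs give $W=1$ probability $P_\theta(1\mid R)$.

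In the data, $R$ is a fair bit, independent of whether phase 3 follows. The function $g(\theta)=E\,P_\theta(1\mid R)$ is increasing, and $g(1/2)=1/2$. By the law of large numbers, at $\theta=1/2$ the masses that $\tilde S$ and $S$ give to "phase 2 and $W=1$" differ in the limit by at least $\frac17(\frac12-3\cdot2^{-n/20})$. This proves (b).

The M-step sets $\theta$ to the average belief in $W=1$ over the phase 2 slices. In the limit, the exact update is $g(\theta)$. For $\theta\ge1/2$, the approximate update is at least
$$\tfrac12 g(\theta)+\tfrac12(1-3\cdot2^{-n/20})\ge\tfrac34-2^{-cn},$$
after decreasing $c$ if necessary. Finally, $U$ is uniform in phase 2 given the observations so far, so the law of $B$ given the past does not involve $\theta$. The likelihood thus depends on $\theta$ only through $P_\theta(R=1)=1/4+\theta/2$, and its limit is uniquely maximized at $1/2$. ∎

It follows that no bound of the form $\mathrm{poly}(s,1/\gamma)\,\eta^{r}$, with fixed $r>0$, holds for $\tilde S$ in all DBNs. By Pinsker's inequality, this is so in relative entropy as well as in total variation.

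## 4 Combining messages within a slice

In the last example, the transition matrix put the spurious mass of the joint belief on a set far from where the true mass lies. A product distribution cannot behave this way. If it gives substantial mass to a set and to its complement, then the two share a large boundary.

We use a form of Talagrand's isoperimetric inequality [13]. Versions for general product spaces appear in [1], and we include a proof to fix the constant. Let $z^{i\to y}$ be the state $z$ with cluster $i$ set to $y$.

**Lemma 4** *Let $\rho$ be a product distribution with marginals $\rho_i$, let $G$ be a set of states, and put $h(z)=\sum_i\rho_i\{y:z^{i\to y}\in G\}$. Then*
$$\rho(G)\,\rho(G^c)\le\sqrt2\sum_{z\notin G}\rho(z)\sqrt{h(z)}.$$

*Proof.* For $D\subseteq\{0,1\}^d$ of density $r$, let $h_D(\omega)$ count the neighbors of $\omega$ outside $D$ if $\omega\in D$, and be zero otherwise. Talagrand's inequality states that, for uniform $\omega$,
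$$E\sqrt{h_D}\ge J(r):=\sqrt2\,r(1-r).$$
To see this by induction, let the two halves of $D$ along the last coordinate have densities $r_0\le r_1$, and put $\ell=r_1-r_0$. Convexity of the Euclidean norm gives $2E\sqrt{h_D}\ge J(r_0)+\sqrt{J(r_1)^2+\ell^2}$. Since $J\le\sqrt2/4$ and $\ell\le1$, this is at least $J(r_0)+J(r_1)+\ell^2/\sqrt2=2J(r)$.

Now draw $X,X'$ independently from $\rho$. Let $X^\omega$ take cluster $i$ from $X'$ if $\omega_i=1$, and from $X$ otherwise. Put $D=\{\omega:X^\omega\notin G\}$. Exchanging coordinates of $X$ and $X'$ preserves their joint law. So, averaging over $X,X'$ as well and using Jensen's inequality,
$$E\sqrt{h_D}=E\Big[1_{X\notin G}\sqrt{\#\{i:X^{i\to X'_i}\in G\}}\Big]\le E\big[1_{X\notin G}\sqrt{h(X)}\big].$$
For independent uniform $\omega,\omega'$, the pairs $(X^\omega,X^{\omega'})$, $(X,X^\omega)$ and $(X^\omega,X')$ have the same law. Each therefore goes from $G^c$ to $G$ with probability $E[r(1-r)]$. If $X\notin G$ and $X'\in G$, one of the last two pairs does so. Hence $\rho(G)\rho(G^c)\le2E[r(1-r)]\le\sqrt2\,E\sqrt{h_D}$. ∎

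We can now prove a relative entropy counterpart of the additivity lemma of [3]. It holds for any factored approximations in which $\tilde\alpha^{(t)}$ depends only on the observations up to $t$, and $\tilde\beta^{(t)}$ only on the later ones.

**Theorem 5** *Suppose that the two expected errors of Definition 1 at time $t$ are $\varepsilon$ and $\delta$, both finite. Then*
$$E\,D_{\rm TV}[\phi^{(t)},\tilde\phi^{(t)}]\le\sqrt{2\varepsilon}+2\sqrt{2\delta}+20\sqrt d\,(\varepsilon+\delta)+20\sqrt{s\,\varepsilon\delta}.$$

*Proof.* Let $a$ range over the possible observations up to $t$, and $b$ over the possible later ones. Index the messages by $a$ and $b$, and define
$$p(a,x)=P(a\mid x),\quad\tilde p(a,x)=\frac{P(a)\tilde\alpha_a(x)}{\pi(x)},\quad q(b,x)=P(b\mid x),\quad\tilde q(b,x)=P(b)\tilde\beta_b(x).$$
Then $\pi p$ and $\pi\tilde p$ are distributions on pairs $(a,x)$, with relative entropy $\varepsilon$. Likewise $\pi q$ and $\pi\tilde q$ have relative entropy $\delta$.

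*Step 1: isolating the overestimates.* Call $(a,x)$ *inflated* if $\tilde p>2p$ there. Let $p^\circ$ be $\tilde p$ with its inflated entries set to zero, and let $e(x)=\sum_a(\tilde p-p^\circ)(a,x)$. Define inflation of $(b,x)$, $q^\circ$ and $f(x)$ in the same way from $q$ and $\tilde q$.

The quantity $p\ln(p/\tilde p)-p+\tilde p$ is nonnegative, and its $\pi$-weighted sum is $\varepsilon$. At an inflated entry it is at least $\tilde p(1-\ln2)/2\ge\tilde p/7$. The same holds for $q$, so
$$\textstyle\sum_x\pi(x)e(x)\le7\varepsilon,\qquad\sum_x\pi(x)f(x)\le7\delta.\tag{1}$$

For each $(a,b)$, consider the measures $\mu=\pi pq$, $\tilde\mu=\pi\tilde p\tilde q$ and $\mu^\circ=\pi p^\circ q^\circ$ on states. The last is the restriction of $\tilde\mu$ to the set $G$ where neither entry is inflated, and $\mu^\circ\le4\mu$. We have $|p-p^\circ|\le|p-\tilde p|$, and similarly for $q$. Therefore $|pq-p^\circ q^\circ|\le|p-\tilde p|\,q+2p\,|q-\tilde q|$, and Pinsker's inequality gives
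$$\textstyle\sum_{a,b}\|\mu-\mu^\circ\|_1\le\sqrt{2\varepsilon}+2\sqrt{2\delta}.\tag{2}$$

*Step 2: reduction to a boundary.* From now on, consider only pairs with total mass $|\mu|=P(a,b)>0$. For these, $|\tilde\mu|>0$ because the errors are finite. Moreover $\phi=\mu/|\mu|$ and $\tilde\phi=\tilde\mu/|\tilde\mu|$. For any set $I$ of states,
$$\begin{aligned}|\mu|\,(\phi(I)-\tilde\phi(I))&=\sum_x\mu(x)\,(1_I(x)-\tilde\phi(I))\\&\le\|\mu-\mu^\circ\|_1+|\tilde\mu|\,\big(\tilde\phi(I\cap G)-\tilde\phi(G)\tilde\phi(I)\big)\\&\le\|\mu-\mu^\circ\|_1+|\tilde\mu|\,\tilde\phi(G)\,\tilde\phi(G^c).\end{aligned}$$
The distribution $\tilde\phi$ is a product, so Lemma 4 applies, with a function $h$ that depends on $(a,b)$. Together with (2), it gives
$$E\,D_{\rm TV}[\phi,\tilde\phi]\le\sqrt{2\varepsilon}+2\sqrt{2\delta}+\sqrt2\sum_z\ \sum_{a,b:\,z\notin G}\tilde\mu(z)\sqrt{h(z)}.\tag{3}$$

*Step 3: bounding the boundary.* Fix $z$. The pairs with exactly one entry inflated at $z$ have total mass $\tilde\mu(z)$ at most $2\pi(z)(e(z)+f(z))$. Since $h\le d$, they contribute at most $2\sqrt d\,\pi(z)(e(z)+f(z))$ to the inner sum.

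The pairs with both entries inflated have total mass at most $\pi(z)e(z)f(z)$. If $z^{i\to y}\in G$, the product form gives
$$\tilde\mu(z)\,\tilde\phi_i(y)=\tilde\mu(z^{i\to y})\,\tilde\phi_i(z_i)\le4\mu(z^{i\to y}).$$
We sum over $i$, $y$, $a$ and $b$, using $\sum_{a,b}\mu=\pi$:
$$\sum_{a,b}\tilde\mu(z)h(z)\le4\sum_i\sum_y\pi(z^{i\to y})\le4s\,\pi(z).$$
By Cauchy–Schwarz, the doubly inflated pairs contribute at most $2\pi(z)\sqrt{s\,e(z)f(z)}$.

Now sum over $z$, using (1) and Cauchy–Schwarz once more. The last term of (3) is at most $14\sqrt2\,\big(\sqrt d\,(\varepsilon+\delta)+\sqrt{s\varepsilon\delta}\big)$, and $14\sqrt2<20$. ∎

Learning requires beliefs over two slices. We obtain them by attaching to $\tilde\phi$ the usual backward sampling kernel [5]:
$$\check\psi^{(t)}(x,x')=\tilde\phi^{(t)}(x')\,\tilde K(x\mid x'),\qquad\tilde K(x\mid x')\propto\tilde\alpha^{(t-1)}(x)\,\mathcal T(x,x').$$
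The kernel is arbitrary where its normalizer vanishes. Let $\check S$ be the average of the $\check\psi^{(t)}$. To sample from $\check\psi^{(t)}$, one draws $x'$ from a product distribution and enters it as evidence in the two-slice clique tree of [3]. This gives unbiased estimates of $\check S$.

**Theorem 6** *For any stationary process with $\pi>0$ and $\eta$-accurate messages,*
$$E\,D_{\rm TV}[\psi^{(t)},\check\psi^{(t)}]\le5\sqrt\eta+60\sqrt s\,\eta$$
*for every $t\ge2$. The same bound holds for $E\,D_{\rm TV}[S,\check S]$.*

*Proof.* The exact belief is $\phi^{(t)}(x')K(x\mid x')$, where $K$ is defined from $\alpha^{(t-1)}$ in the same way. The expected distance is therefore at most
$$E\,D_{\rm TV}[\phi^{(t)},\tilde\phi^{(t)}]+E\,D_{\rm TV}[K(\cdot\mid X^{(t)}),\tilde K(\cdot\mid X^{(t)})].$$
By Theorem 5 and $d\le s$, the first term is at most $3\sqrt{2\eta}+60\sqrt s\,\eta$. For the second, apply the chain rule to the distributions $\alpha^{(t-1)}(x)\mathcal T(x,x')$ and $\tilde\alpha^{(t-1)}(x)\mathcal T(x,x')$. It shows that the expected relative entropy between the kernels is at most $\eta$. By Pinsker's inequality, the second term is at most $\sqrt{\eta/2}$. The bound for $\check S$ follows by convexity. ∎

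## 5 A matching lower bound

The term $\sqrt\eta$ is the usual cost of passing from relative entropy to total variation. We now show that the factor $\sqrt s$ is also unavoidable.

**Definition 3** A *local rule* is any function that returns an estimate of $\psi^{(t)}$ from $\mathcal T$, $\pi$, $\mathcal O^{(t)}$ and the four approximate messages at times $t-1$ and $t$.

Both $\tilde\psi$ and $\check\psi$ are local rules. In our example, each message is uniform on a subcube in which a fraction of about $1/\sqrt n$ of the points are impossible. The two subcubes meet in just two points: the true state and an impossible one.

Let $m\ge4$ be a power of two, and let $\Sigma=\mathbb F_m^2$. Let $\Sigma^+$ consist of the $n=(m-1)^2$ vectors with both coordinates nonzero. For nonzero $k,l\in\mathbb F_m$, put
$$V_k=\{(y,ky):y\in\mathbb F_m\},\qquad V'_l=\{(y,ly^2):y\in\mathbb F_m\}.$$
In characteristic 2 these are additive subgroups of size $m$, and their nonzero elements lie in $\Sigma^+$. Each $v\in\Sigma^+$ belongs to exactly one $V_k$ and exactly one $V'_l$. These two meet in $\{0,v\}$, since $ky=ly^2$ has one nonzero root.

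The register $U$ has a bit $U_v$ for each $v\in\Sigma^+$, and $j$ further *switch bits*, where $0\le j\le n$. Each bit is a cluster. In phase 2 the register is unchanged, and only the clock is observed. Given an offset $o\in\Sigma$, we define a syndrome as in a Hamming code:
$$\sigma(U)=o+\sum_{v\in\Sigma^+}U_v\,v.$$
It is uniformly distributed, because $\Sigma^+$ generates $\Sigma$ additively.

Call $U$ *masked* if $\sigma(U)\in\Sigma^+$ and all switch bits are zero. In that case, let $V_k$ and $V'_l$ be the subgroups containing $\sigma(U)$. The reading $A$ reports $k$ and all bits except those indexed by $V_k$. The reading $B$ reports $l$ and all bits except those indexed by $V'_l$. If $U$ is not masked, both readings report the whole register.

This defines one process for each offset. They share $\mathcal T$ and $\pi$, and have $s=2(n+j)+7\le5n$.

**Lemma 7** *For masked $U$, let $Q_A$ and $Q_B$ be the subcubes that agree with the reported bits. The normalized likelihood of $A$ projects to the uniform distribution on $Q_A$, with relative entropy error at most $1/\sqrt n$. The same holds for $B$. Moreover, $Q_A\cap Q_B=\{U,\bar U\}$, where $\bar U$ is $U$ with the bit indexed by $\sigma(U)$ flipped, and $\sigma(\bar U)=0$.*

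*Proof.* On $Q_A$ the syndrome takes values in $V_k$. A point of $Q_A$ produces the reading $A$ exactly when its syndrome is nonzero. Any $m-2$ nonzero elements of $V_k$ generate it, since a proper subgroup has at most $m/2-1$ nonzero elements. So the syndrome of a uniform point of $Q_A$ is uniform on $V_k$, even after any one free bit is fixed.

Deleting the points of syndrome zero therefore leaves every free bit fair. It removes a fraction $1/m$ of the subcube, so the projection error is $\ln(m/(m-1))\le1/(m-1)$. The argument for $B$ is the same. The only bit that is free in both subcubes is the one indexed by $\sigma(U)$, and flipping it adds $\sigma(U)$ to the syndrome. ∎

**Theorem 8** *Let $\eta=2^{-j}/\sqrt n$, and let $\tau=2^{-j}/25$, so that $\tau\ge\sqrt s\,\eta/56$.*

*(a) For every offset, the messages are $\eta$-accurate.*

*(b) For every offset, almost surely, both $D_{\rm TV}[S,\tilde S]$ and $D_{\rm TV}[S,\check S]$ have lower limit at least $\tau$ as $L\to\infty$.*

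*(c) For every local rule and every $1<t<L$, there is an offset for which the rule's expected total variation error at time $t$ is at least $\tau$.*

*Proof.* In an unmasked episode all messages are exact. In a masked episode, a message that has absorbed no reading is exact, and one that has absorbed a single reading is described by Lemma 7. Only the forward message in phase 3 can absorb both. It multiplies the uniform distribution on $Q_A$ by the exact likelihood of $B$, which excludes $\bar U$. The result is the point mass at $U$, which is exact. The register is masked with probability at most $2^{-j}$, which proves (a).

Call a slice *critical* if it is the middle of a complete masked episode. This has probability
$$\tfrac17\,2^{-j}(1-1/m)^2\ge\tfrac{9}{112}\,2^{-j}>2\tau.$$
At a critical slice, the exact joint belief is the point mass at $(U,U)$. Both $\tilde\psi$ and $\check\psi$ are uniform on $\{(U,U),(\bar U,\bar U)\}$.

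Consider the event "phase 2 and syndrome zero", ignoring the first episode. In unmasked episodes, the exact and approximate beliefs agree. In masked episodes the event has exact probability zero, and at critical slices it has approximate probability $1/2$. The law of large numbers gives (b).

For (c), draw the offset uniformly, and condition on $t$ being critical. The inputs of a local rule are then determined by $Q_A$ and $Q_B$. The map
$$(U,o)\mapsto(\bar U,\ o+\sigma(U))$$
is a measure-preserving involution. It preserves the syndrome, and hence both subcubes. So, given the inputs, $U$ is equally likely to be either point of $Q_A\cap Q_B$. The rule gives the true pair of states expected mass at most $1/2$, and its conditional expected error is at least $1/2$. Its error averaged over offsets is thus at least $\tau$, and some offset attains this. ∎

For $j=0$, the message error tends to zero as $1/\sqrt n$ while the error of the ESS stays above $1/25$. Thus the factor $\sqrt s$ in Theorem 6 cannot be replaced by $o(\sqrt s)$, whatever constant multiplies $\sqrt\eta$. This network is also one on which the algorithm of [3] is efficient. With the partial sums of the syndrome as auxiliary variables within a slice, its two-slice clique tree has size polynomial in $n$.

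## 6 Conclusion and extensions

We have examined whether expected relative entropy can replace projective distance in the analysis of the approximate E-step. For the joint belief of [3] it cannot, even at a cost polynomial in the message size and the inverse mixing rate. When the messages are combined within a slice it can, with total variation as the measure of the resulting error. The worst-case amplification is then of order exactly $\sqrt s$.

The closest earlier work beyond [3] is that of Ihler, Fisher and Willsky [8], who study products of inexact messages in belief propagation. They obtain strict bounds in dynamic range, a form of projective distance. In expected relative entropy, they treat the additivity of errors as an approximation. Theorems 5 and 8 give a rigorous bound for two factored messages and show how badly additivity can fail.

Other smoothing guarantees concern different approximations or rest on stronger assumptions. The bounds for two-filter smoothers in [10] are for particle approximations, and are uniform in time under two-sided bounds on the transition density. The bounds for backward variational smoothers in [6] assume two-sided bounds on the product of the transition and emission densities. Those in [11] exploit locality and strong mixing in factorial models. Once the message errors are given, Theorem 6 depends on the dynamics only through $s$, and not at all on the sensors.

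Our results have three limits. The upper bounds, like those of [2], concern data drawn from the model used for inference, so they do not replace the projective bound at a badly misspecified EM iterate. Theorem 8(c) does not cover methods that revisit the evidence of other slices, such as expectation propagation [7]. Finally, the network of Theorem 3 is densely connected. We leave open whether the original joint belief obeys a bound polynomial in the size of its clique tree when $\pi$ is uniform.
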